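\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-2}
\usepackage{amsthm,braket,algorithmic,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Dm}{\Delta_{\rm min}}
\newcommand{\Lb}{\bar{L}}
\allowdisplaybreaks

\begin{document}

\title{A short analysis of the quantum Metropolis-Hastings algorithm with quantum Monte Carlo integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the negative log-likelihood $L$ of a Bayesian model is an average of many terms, quantum Monte Carlo integration (QMCI) can evaluate it inside a quantum Metropolis-Hastings algorithm.
Miyamoto bounded the number of queries to the terms by $\tilde{O}(\sigma\Lb^{1/2}/\epsilon\Delta^{3/2})$ for generating the posterior state, and by $1/\epsilon$ times this for finding a credible interval.
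Here $\sigma$ is the standard deviation of the terms, $\Lb$ the prior mean of $L$, $\Delta$ the spectral gap and $\epsilon$ the accuracy.
We give a short proof of both results.
The quantum walk is arranged so that QMCI enters only through the expected value of the acceptance amplitude.
One norm inequality then controls both the inaccuracy and the failures of QMCI, and no perturbed Markov chain has to be studied.
The proof needs one assumption fewer, and it lowers the first bound to $\tilde{O}(\sigma(\Lb^{1/2}+1/\epsilon)/\Delta)$ and the second accordingly.
\end{abstract}

\maketitle

\section{Introduction}

\begin{table*}[tp]
\caption{Numbers of queries to the oracle for $\ell$, for $\sigma\ge\Dm^{1/2}$ and small $\epsilon$.
The last two columns are taken from \cite{Miy}.
Exact QSA adds up all $M$ terms at each step.
Logarithmic factors are compared in Sec.~\ref{sec:comp}.}
\label{tbl}
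\centering
\begin{tabular}{c|ccc}
\hline
Task & This paper & Ref.~\cite{Miy} & Exact QSA \\
\hline
State generation
& $\tilde{O}\left(\frac{\sigma}{\Dm}\left(\Lb^{1/2}+\frac{1}{\epsilon}\right)\right)$
& $\tilde{O}\left(\frac{\sigma\Lb^{1/2}}{\Dm^{3/2}\epsilon}\right)$
& $\tilde{O}\left(\frac{M\Lb^{1/2}}{\Dm^{1/2}}\right)$ \\
Credible interval
& $\tilde{O}\left(\frac{\sigma}{\Dm\epsilon}\left(\Lb^{1/2}+\frac{1}{\epsilon}\right)\right)$
& $\tilde{O}\left(\frac{\sigma\Lb^{1/2}}{\Dm^{3/2}\epsilon^2}\right)$
& $\tilde{O}\left(\frac{M\Lb^{1/2}}{\Dm^{1/2}\epsilon}\right)$ \\
\hline
\end{tabular}
\end{table*}

Sampling from a posterior distribution $P\propto P_0e^{-L}$ is one of the tasks for which quantum computers offer a provable speedup over standard methods.
The usual classical tool is the Metropolis-Hastings (MH) algorithm \cite{Met,Has}, whose cost grows as the inverse of the spectral gap $\Delta$.
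Quantum simulated annealing (QSA) \cite{SBBK,WA,HW} uses quantum walks \cite{Sze} to prepare a state $\ket{P}$ with amplitudes $\sqrt{P(x)}$.
In the version of Harrow and Wei \cite{HW}, it takes $\tilde{O}(\sqrt{\Lb/\Delta})$ walk steps, where $\Lb$ is the mean of $L$ under the prior $P_0$.

Each step evaluates $L$, which is expensive if $L$ contains an average of $M$ terms $\ell(i,x)$ with $M$ large.
Miyamoto \cite{Miy} proposed estimating the average by quantum Monte Carlo integration (QMCI) \cite{Mon}.
The main results of that paper, its Theorems 14 and 15, bound the cost of generating $\ket{P}$ and of finding a credible interval in terms of the standard deviation $\sigma$ of the terms instead of their number.

The argument in \cite{Miy}, the only one we know for these results, goes through a second Markov chain.
It rounds the output of QMCI to obtain a deterministic function $\tilde{L}$, and tracks the residual states through the walk operator.
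It then bounds the gap of the chain for $\tilde{L}$ by the Bauer-Fike theorem, under an assumption on condition numbers, and bounds the change of the stationary distribution by the theory of noisy MH chains \cite{AFEB}.
Finally, it invokes the annealing algorithm of \cite{HW}.
The rounding is a real difficulty.
Appendix B of \cite{Miy} takes close numbers to have equal leading bits, which fails near a rounding boundary (compare the rounding promise in \cite{Ral}).

In this paper, we show that the second chain is unnecessary.
We take the walk operator of \cite{Lem,Miy} and make a move only when the proposal is accepted \emph{and} the workspace of QMCI has returned to zero.
The amplitude of this event is exactly the expected square root of the estimated acceptance ratio.
These amplitudes form a matrix that is close in norm to one whose kernel is spanned by $\ket{P}$.
Its lowest singular vector is therefore close to $\ket{P}$, and we anneal along such singular vectors.
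The temperatures are found by bisection, so the annealing theorem of \cite{HW} is not needed either.
We use no lemma of \cite{Miy}, and we obtain its two theorems, logarithmic factors included, with the improvements shown in Table~\ref{tbl}.

Several ingredients have precedents.
Viewing $\ket{P}$ as the kernel of a factor of the generator underlies spectral gap amplification \cite{SB} and the samplers of \cite{LDCL,LJL}.
Inexact quantum walks were compared with exact ones in \cite{Chi} and, for finite sums with mini-batch gradients, in \cite{OLMW}.
Closest in spirit is \cite{CKBG}, which handles inexact energy estimates in quantum Gibbs sampling by perturbing an eigenvector of a discriminant.
Recursive bisection of a path of states is due to Boixo, Knill and Somma \cite{BKS}.
The use of convexity to bound the number of temperatures comes from \cite{SVV,HW}, and counting dyadic intervals level by level is familiar from adaptive approximation \cite{BS}.
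The step from state generation to credible intervals is the one in \cite{Miy}.

Sec.~\ref{sec:prel} states the standard subroutines that we use.
Sec.~\ref{sec:alg} contains the algorithm, the proofs and the comparison with \cite{Miy}.
Sec.~\ref{sec:GW} records the consequence for gravitational wave data, and Sec.~\ref{sec:sum} concludes.

\section{Preliminary \label{sec:prel}}

\subsection{Notation}

The state space $\Omega\subset\mathbb{R}^d$ is finite with $|\Omega|\ge2$, and a register for a point of $\Omega$ has the orthonormal basis $\{\ket{x}\}_{x\in\Omega}$.
For a distribution $P$, we put $\ket{P}:=\sum_x\sqrt{P(x)}\ket{x}$.
As in \cite{Miy}, arithmetic is treated as exact, a register for a point or a number counts as $O(1)$ qubits, and a given circuit may be inverted and controlled.
In complexity bounds, $\log$ stands for $\max\{1,\ln(\cdot)\}$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and call two objects $\epsilon$-close if their distance is at most $\epsilon$.
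The reflection about a state $\ket{\psi}$ is $R_\psi:=2\ket{\psi}\bra{\psi}-I$.
A circuit $\tilde{R}$ with ancillas implements a unitary $R$ \emph{with error $\gamma$} if $\tilde{R}\ket{v}\ket{0}$ is $\gamma$-close to $(R\ket{v})\ket{0}$ for every state $\ket{v}$.
By the triangle inequality, such errors add along a computation, even when the ancillas are reused.
An error $\gamma$ in a state changes the probability of any later event by at most $2\gamma$.

\subsection{Metropolis-Hastings algorithm}

Fix a positive distribution $P_0$ on $\Omega$ and a function $L:\Omega\to[0,\infty)$.
For $\beta\in[0,1]$, let
\begin{equation}
P_\beta(x):=\frac{P_0(x)e^{-\beta L(x)}}{Z(\beta)},\quad Z(\beta):=\mathbb{E}_{P_0}[e^{-\beta L}].
\end{equation}
The target is $P:=P_1$.
We put $\Lb:=\max\{2,\mathbb{E}_{P_0}[L]\}$.

The MH chain $\mathcal{C}_\beta$ proposes a move from $x$ to $y$ with probability $T(x,y)$ and accepts it with probability
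\begin{equation}
A_\beta(x,y):=\min\left\{1,\frac{P_\beta(y)T(y,x)}{P_\beta(x)T(x,y)}\right\}, \label{eq:A}
\end{equation}
taken to be $0$ if $T(x,y)=0$.
The weight
\begin{equation}
c_\beta(x,y):=P_\beta(x)T(x,y)A_\beta(x,y)
\end{equation}
is symmetric in $x$ and $y$.
If the spectral gap of $\mathcal{C}_\beta$ is at least $\Delta$, the variational formula for the second eigenvalue \cite[Ch.~13]{LP} gives
\begin{equation}
\frac12\sum_{x,y}c_\beta(x,y)|f(x)-f(y)|^2\ge\Delta\,\mathbb{E}_{P_\beta}[|f|^2] \label{eq:Poincare}
\end{equation}
for every $f:\Omega\to\mathbb{C}$ with $\mathbb{E}_{P_\beta}[f]=0$.

\subsection{Quantum walk operator}

We use the usual construction of a reflection from a quantum walk \cite{Sze,MNRS} in the following form, which does not mention a Markov chain.

\begin{theorem}\label{th:refl}
Let $U$ be a unitary, $\Pi$ an orthogonal projector, and $K$ the linear map $\ket{v}\mapsto\Pi U\ket{v}\ket{0}$.
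Suppose that, for some $g>0$, one singular value of $K$ is at most $g$, with right singular vector $\ket{\psi}$, and all the others, counted with multiplicity, are at least $2g$.
Then $R_\psi$ can be implemented with error $\gamma$ by $O(g^{-1}\log\gamma^{-1})$ uses of $U$ and $I-2\Pi$, with $O(\log g^{-1}\log\gamma^{-1})$ further qubits.
\end{theorem}

We recall the reason.
The walk operator is $(2\Pi_0-I)U^\dagger(I-2\Pi)U$, where $\Pi_0:=I\otimes\ket{0}\bra{0}$.
If $\ket{v}$ is a right singular vector with singular value $s$, then $\ket{v}\ket{0}$ is a combination of eigenvectors of this product of two reflections with phases $\pm2\arcsin s$ \cite{Sze}.
Phase estimation with precision $g/2$ and failure probability $\gamma^2/4$ thus separates $s\le g$ from $s\ge2g$.
One flips the sign in the second case and undoes the estimation.
The errors on orthogonal eigenvectors are orthogonal, so the error is at most $\gamma$ on every input.

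\subsection{Quantum simulated annealing}

QSA is built from two operations on a pair of states.
The first is fixed-point amplitude amplification.

\begin{theorem}[Special case of Theorem 27 in \cite{GSLW}]\label{th:AA}
For $\gamma\in(0,1)$, there is a circuit with $O(1)$ ancillas and $O(\log\gamma^{-1})$ uses of $R_\phi$ and $R_{\phi'}$ that maps $\ket{\phi}\ket{0}$ to a state $\gamma$-close to $\ket{\phi'}\ket{0}$ whenever $\braket{\phi|\phi'}$ is real and at least $1/2$.
\end{theorem}

The second is nondestructive amplitude estimation, which we need only at constant accuracy.

\begin{theorem}[Special case of Theorem 6 in \cite{HW}; see also Appendix B of \cite{CH}]\label{th:NAE}
For $\gamma\in(0,1)$, there is an algorithm that takes one copy of $\ket{\phi}$ and uses $R_\phi$ and $R_{\phi'}$ $O(\log\gamma^{-1})$ times.
With probability at least $1-\gamma$, it returns $\ket{\phi}$ together with a number $\frac{1}{20}$-close to $|\braket{\phi|\phi'}|^2$.
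\end{theorem}

\subsection{Quantum Monte Carlo integration}

For probabilities, we use ordinary amplitude estimation.

\begin{theorem}[\cite{BHMT}; Theorem 2.3 in \cite{Mon}]\label{th:AE}
Let $\mathcal{V}$ be a unitary and $\epsilon,\delta\in(0,1)$.
The probability that a measurement of $\mathcal{V}\ket{0}$ falls in a given set can be estimated within $\epsilon$, with failure probability at most $\delta$, by $O(\epsilon^{-1}\log\delta^{-1})$ uses of $\mathcal{V}$.
\end{theorem}

For averages, we use Montanaro's algorithm with its measurements deferred.
Its output is a superposition of estimates entangled with the workspace, and we leave it so.

\begin{theorem}[\cite{Mon}, in the form of Theorem 5 in \cite{MMYKN}]\label{th:QMCI}
Suppose that an oracle returns the entries of a list of $M$ real numbers with mean $\mu$ and variance at most $\sigma^2$.
Let $\eta\in(0,1)$ and $r:=\max\{1,\sigma/\eta\}$.
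There is a unitary circuit whose output register, if measured, is $\eta$-close to $\mu$ with probability at least $1-\eta$.
It uses $O(Q(\eta))$ queries and $O(n(\eta))$ qubits, where
\begin{align}
Q(\eta)&:=r\log^{3/2}r\,\log\log r\,\log\eta^{-1},\\
n(\eta)&:=(\log M+\log r)\log r\,\log\log r\,\log\eta^{-1}.
\end{align}
\end{theorem}

\section{Proposed algorithm \label{sec:alg}}

We work in the setting of \cite{Miy}.

\begin{assumption}\label{ass:L}
$L(x)=L_{\rm sum}(x)+\ell_0(x)+C$, where $C$ is a constant and
\begin{equation}
L_{\rm sum}(x):=\frac1M\sum_{i=0}^{M-1}\ell(i,x).
\end{equation}
For each $x$, the variance of $\ell(i,x)$ over uniformly random $i$ is at most $\sigma^2$.
An oracle $O_\ell:\ket{x}\ket{i}\ket{0}\mapsto\ket{x}\ket{i}\ket{\ell(i,x)}$ is available.
\end{assumption}

\begin{assumption}\label{ass:circ}
Without calling $O_\ell$, we can prepare $\ket{P_0}$, apply
\begin{equation}
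V:\ket{x}\ket{0}\mapsto\ket{x}\sum_y\sqrt{T(x,y)}\ket{y},
\end{equation}
and evaluate Eq.~(\ref{eq:A}) with a supplied number in place of $L_{\rm sum}(y)-L_{\rm sum}(x)$.
\end{assumption}

\begin{assumption}\label{ass:gap}
For every $\beta\in(0,1]$, the spectral gap of $\mathcal{C}_\beta$ is at least $\Dm\in(0,1)$.
\end{assumption}

These are Assumptions 1 to 5 of \cite{Miy}.
There, $V$ outputs $y-x$, to which we add $x$, and the circuit for the acceptance ratio is written for $\beta=1$ and used for all $\beta$.
Assumption 6 of \cite{Miy}, on condition numbers, is not needed.
As in that paper, $\sigma$, $\Dm$ and $\Lb$ are known to the algorithm, and a \emph{query} is a call to $O_\ell$.

\subsection{The target state as a kernel}

Let $\Pi_-:=(I-{\rm SWAP})/2$ act on two registers for points of $\Omega$.
For $w:\Omega\times\Omega\to\mathbb{R}$, define the real matrix $K_w$ by
\begin{equation}
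K_w\ket{x}:=\Pi_-\sum_y\sqrt{T(x,y)}\,w(x,y)\ket{x}\ket{y}. \label{eq:K}
\end{equation}

\begin{lemma}\label{lem:K}
For any $w$ and $w'$,
\begin{equation}
\|K_w-K_{w'}\|\le\max_{x,y}|w(x,y)-w'(x,y)|. \label{eq:norm}
\end{equation}
Under Assumption \ref{ass:gap}, if $w=\sqrt{A_\beta}$ with $\beta\in(0,1]$, then $K_w\ket{P_\beta}=0$, and $\|K_w\ket{v}\|\ge\sqrt{\Dm/2}$ for every state $\ket{v}$ orthogonal to $\ket{P_\beta}$.
\end{lemma}

\begin{proof}
Before $\Pi_-$ is applied, the vectors in Eq.~(\ref{eq:K}) for different $x$ are orthogonal and have norm at most $\max|w|$.
Thus $\|K_w\|\le\max|w|$, and Eq.~(\ref{eq:norm}) follows by linearity in $w$.

Now let $w=\sqrt{A_\beta}$ and $\ket{v}=\sum_x\sqrt{P_\beta(x)}f(x)\ket{x}$.
By the symmetry of $c_\beta$,
\begin{equation}
K_w\ket{v}=\frac12\sum_{x,y}\sqrt{c_\beta(x,y)}\,(f(x)-f(y))\ket{x}\ket{y}.
\end{equation}
This vanishes for $f=1$.
A state orthogonal to $\ket{P_\beta}$ has $\mathbb{E}_{P_\beta}[f]=0$ and $\mathbb{E}_{P_\beta}[|f|^2]=1$, so Eq.~(\ref{eq:Poincare}) gives $\|K_w\ket{v}\|^2\ge\Dm/2$.
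\end{proof}

\subsection{Reflections via quantum Monte Carlo integration}

The next lemma contains the whole analysis of the error of QMCI.
Put
\begin{equation}
q(\theta):=\frac{Q(\theta\sqrt{\Dm})}{\sqrt{\Dm}}.
\end{equation}

\begin{lemma}\label{lem:psi}
Under Assumptions \ref{ass:L} to \ref{ass:gap}, for any $\beta\in[0,1]$ and $\theta\in(0,1]$, there is a real unit vector $\ket{\psi_{\beta,\theta}}$ with the following properties:
\begin{itemize}
\item It is $\theta$-close to $\ket{P_\beta}$, and it equals $\ket{P_0}$ if $\beta=0$.
\item For every $\gamma\in(0,1)$, the reflection about it can be implemented with error $\gamma$ using $O(q(\theta)\log\gamma^{-1})$ queries and $O(n(\theta\sqrt{\Dm})+\log\Dm^{-1}\log\gamma^{-1})$ ancillas.
\end{itemize}
\end{lemma}

\begin{proof}
For $\beta=0$, the circuit that prepares $\ket{P_0}$ gives the reflection exactly.
Let $\beta>0$, $g:=\frac13\sqrt{\Dm/2}$ and $\eta:=\theta g/2$.

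Put $u_{xy}:=L_{\rm sum}(y)-L_{\rm sum}(x)$.
Then $\sqrt{A_\beta(x,y)}=h_{xy}(u_{xy})$, where
\begin{equation}
h_{xy}(u):=\min\{1,\lambda_{xy}e^{-\beta u/2}\}
\end{equation}
and $\lambda_{xy}\ge0$ depends only on $\beta$, $P_0$, $T$ and $\ell_0$.
The function $h_{xy}$ is $1$-Lipschitz with values in $[0,1]$.
Also, $u_{xy}$ is the mean of the numbers $\ell(i,y)-\ell(i,x)$, whose standard deviation is at most $2\sigma$.
Theorem \ref{th:QMCI} therefore gives a unitary $E$, making $O(Q(\eta))$ queries, such that
\begin{equation}
E\ket{x}\ket{y}\ket{0}=\ket{x}\ket{y}\sum_u\sqrt{\nu_{xy}(u)}\ket{u}\ket{\chi_{xyu}}. \label{eq:E}
\end{equation}
Here the $\ket{\chi_{xyu}}$ are unit vectors, and the distribution $\nu_{xy}$ has mass at least $1-\eta$ within distance $\eta$ of $u_{xy}$.

Let $U$ be the following circuit: apply $V$; apply $E$; rotate a coin qubit from $\ket{0}$ to $\sqrt{1-h_{xy}(u)^2}\ket{0}+h_{xy}(u)\ket{1}$; apply $E^\dagger$.
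Let
\begin{equation}
\Pi:=\Pi_-\otimes\ket{0}\bra{0}_{\rm work}\otimes\ket{1}\bra{1}_{\rm coin},
\end{equation}
where the work register is the one that holds $\ket{u}\ket{\chi_{xyu}}$.
Note that $I-2\Pi$ is a controlled swap.
For given $x$ and $y$, the last three steps of $U$ produce $\ket{0}_{\rm work}\ket{1}_{\rm coin}$ with amplitude
\begin{equation}
\tilde{w}(x,y):=\sum_u\nu_{xy}(u)h_{xy}(u), \label{eq:mean}
\end{equation}
because this amplitude is the inner product of the state (\ref{eq:E}) with the part of the rotated state in which the coin is $1$.
Hence, with $\tilde{K}:=K_{\tilde{w}}$, we have exactly
\begin{equation}
\Pi U\ket{v}\ket{0}=(\tilde{K}\ket{v})\ket{0}_{\rm work}\ket{1}_{\rm coin}.
\end{equation}

The accurate values of $u$ contribute at most $\eta$ to $|\tilde{w}-\sqrt{A_\beta}|$, and so do the inaccurate ones.
Thus $|\tilde{w}-\sqrt{A_\beta}|\le\theta g$ everywhere, and Lemma \ref{lem:K} gives
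\begin{equation}
\|\tilde{K}\ket{P_\beta}\|\le\theta g,\qquad\|\tilde{K}\ket{v}\|\ge3g-\theta g\ge2g
\end{equation}
for every state $\ket{v}$ orthogonal to $\ket{P_\beta}$.
By the min-max principle, one singular value of $\tilde{K}$ is at most $g$ and all the others are at least $2g$.
Let $\ket{\psi}=\ket{\psi_{\beta,\theta}}$ be the right singular vector of the smallest one, chosen real and with $\braket{\psi|P_\beta}\ge0$.
Theorem \ref{th:refl} implements $R_\psi$ at the stated cost.

Finally, write $\ket{P_\beta}=\cos\varphi\ket{\psi}+\sin\varphi\ket{\psi^\perp}$, where $0\le\varphi\le\pi/2$ and $\ket{\psi^\perp}$ is a state orthogonal to $\ket{\psi}$.
Since $\tilde{K}\ket{\psi}$ and $\tilde{K}\ket{\psi^\perp}$ are orthogonal,
\begin{equation}
\theta g\ge\|\tilde{K}\ket{P_\beta}\|\ge2g\sin\varphi.
\end{equation}
So $\|\ket{\psi}-\ket{P_\beta}\|=2\sin(\varphi/2)\le2\sin\varphi\le\theta$.
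\end{proof}

The last step is the simplest case of Wedin's perturbation bound \cite{Wed}.
The vector $\ket{\psi_{\beta,\theta}}$ is fixed by the circuit $U$ and does not depend on $\gamma$.
For this reason, only the error $\gamma$ accumulates when the reflection is used many times, and $\theta$ can be a constant until the last annealing step.

\subsection{Quantum simulated annealing along the singular vectors}

For $[a,b]\subset[0,1]$, let $p(a,b):=\braket{P_a|P_b}^2$.
An interval is \emph{dyadic} if it is obtained from $[0,1]$ by halving zero or more times.

\begin{lemma}\label{lem:dyadic}
The value of $p$ does not decrease on passing to a subinterval.
At most $4\sqrt{\Lb}$ dyadic intervals have $p<3/5$.
\end{lemma}

\begin{proof}
Let $F:=\ln Z$.
Then $F'(\beta)=-\mathbb{E}_{P_\beta}[L]$ and $F''(\beta)={\rm Var}_{P_\beta}[L]\ge0$, and $\int_0^1F''\le\Lb$ because $L\ge0$.
Since $p(a,b)=Z(\frac{a+b}{2})^2/(Z(a)Z(b))$,
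\begin{align}
-\ln p(a,b)&=F(a)+F(b)-2F\left(\tfrac{a+b}{2}\right)\nonumber\\
&=\int_a^b\min\{t-a,b-t\}F''(t)\,dt. \label{eq:tent}
\end{align}
This proves the first claim.
If $b-a=2^{-k}$ and $p(a,b)<3/5<e^{-1/2}$, it also shows that $\int_a^bF''>2^k$.
So at most $\min\{2^k,2^{-k}\Lb\}$ dyadic intervals of length $2^{-k}$ have $p<3/5$.
The sum of these bounds over $k\ge0$ consists of two geometric series, each at most $2\sqrt{\Lb}$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:L} to \ref{ass:gap} hold, and let $\epsilon,\delta\in(0,1)$.
There is an algorithm that makes $O(N_1)$ queries, where
\begin{equation}
N_1:=q(1)\sqrt{\Lb}\,\log\Lb\,\log\frac{\Lb}{\delta},
\end{equation}
and, with probability at least $1-\delta$, returns $0=\beta_0<\cdots<\beta_l=1$ such that:
\begin{itemize}
\item $l\le1+4\sqrt{\Lb}$, and $p(\beta_j,\beta_{j+1})\ge2/5$ for all $j<l$.
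\item The sequence determines a unitary circuit $\mathcal{V}$ for which $\mathcal{V}\ket{0}$ is $\epsilon$-close to $\ket{P}\ket{0}$.
This circuit uses $O(N_2)$ queries and $O(n_{\rm anc})$ ancillas, where
\begin{align}
N_2&:=\left(q(1)\sqrt{\Lb}+q(\epsilon)\right)\log^2\frac{\Lb}{\epsilon},\\
n_{\rm anc}&:=n(\epsilon\sqrt{\Dm})+\log\frac{1}{\Dm}\log\frac{\Lb}{\epsilon}.
\end{align}
\end{itemize}
\end{theorem}

For $\sigma\ge\sqrt{\Dm}$, we have $N_1=\tilde{O}(\sigma\Lb^{1/2}/\Dm)$ and
\begin{equation}
N_2=\tilde{O}\left(\frac{\sigma}{\Dm}\left(\Lb^{1/2}+\frac1\epsilon\right)\right).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $\ket{\psi_\beta}:=\ket{\psi_{\beta,1/100}}$.
Replacing $\ket{P_a}$ and $\ket{P_b}$ by real unit vectors $\frac{1}{100}$-close to them changes their inner product by at most $\frac{1}{50}$ and its square by at most $\frac{1}{25}$.
In particular, if $p(a,b)\ge2/5$, the new inner product exceeds $1/2$ and Theorem \ref{th:AA} applies.

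\emph{Finding the sequence.}
Let $S_t$ be the set of midpoints of the dyadic intervals with $p<t$.
Call a set $S$ \emph{good} if
\begin{equation}
S_{2/5}\subset S\subset S_{3/5}. \label{eq:good}
\end{equation}
By Lemma \ref{lem:dyadic}, the dyadic intervals with $p<2/5$ form a finite family that is closed under taking parents.
So $S_{2/5}$ cuts $[0,1]$ into intervals with $p\ge2/5$.
By the same lemma, every good set does so too, and has at most $4\sqrt{\Lb}$ points.
It is therefore enough to find a good set.

Prepare $\ket{\psi_0}=\ket{P_0}$ and call ${\rm Advance}(0,1)$ in Algorithm \ref{alg}.

\begin{algorithm}[H]
\caption{${\rm Advance}(a,b)$, which takes $\ket{\psi_a}$ to $\ket{\psi_b}$}\label{alg}
\begin{algorithmic}[1]
\STATE Obtain an estimate $\hat{p}$ of $\braket{\psi_a|\psi_b}^2$ by Theorem \ref{th:NAE}.
\IF{$\hat{p}\ge1/2$}
\STATE Map $\ket{\psi_a}$ to $\ket{\psi_b}$ by Theorem \ref{th:AA}.
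\ELSE
\STATE Record the point $\frac{a+b}{2}$.
\STATE Call ${\rm Advance}(a,\frac{a+b}{2})$, then ${\rm Advance}(\frac{a+b}{2},b)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Suppose first that no subroutine errs.
Then $|\hat{p}-p(a,b)|\le\frac1{20}+\frac1{25}<\frac1{10}$ in every call.
An interval that is reached is thus halved if $p<2/5$, and is not halved if $p\ge3/5$.
Every dyadic interval with $p<2/5$ is reached, since its ancestors also have $p<2/5$.
Hence the recorded set is good, and there are at most $1+8\sqrt{\Lb}$ calls.

In the actual run, we abort if this number of calls is exceeded.
We use Theorems \ref{th:AA} and \ref{th:NAE} and Lemma \ref{lem:psi} with $\gamma=c_0/\Lb^2$, where $c_0$ is a small absolute constant.
The run contains $O(\sqrt{\Lb}\log\gamma^{-1})$ reflections, so it makes $O(q(1)\sqrt{\Lb}\log^2\Lb)$ queries.
It fails to record a good set with probability $O(\sqrt{\Lb}\,\gamma\log\gamma^{-1})$, which is at most $1/(4\Lb)$ for small $c_0$.

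Now make $m$ independent runs, where $m$ is the least odd integer with $\Lb^{-m/2}\le\delta$, and keep the points recorded in more than half of them.
If more than half of the runs give good sets, the result again satisfies Eq.~(\ref{eq:good}).
This fails with probability at most $2^m(4\Lb)^{-m/2}\le\delta$.
Since $m\log\Lb=O(\log(\Lb/\delta))$, the total number of queries is $O(N_1)$.

\emph{Generating the state.}
The circuit $\mathcal{V}$ prepares $\ket{P_0}$ and applies Theorem \ref{th:AA} $l$ times, along
\begin{equation}
\ket{\psi_{\beta_0}}\to\cdots\to\ket{\psi_{\beta_{l-1}}}\to\ket{\psi_{1,\epsilon/100}}.
\end{equation}
Take $\gamma=c_0\epsilon^2/\Lb$ in Theorem \ref{th:AA} and Lemma \ref{lem:psi}.
The total error is $O(\sqrt{\Lb}\,\gamma\log\gamma^{-1})=O(\sqrt{\Lb\gamma})$, which is at most $\epsilon/2$ for small $c_0$.
The last vector is $\frac{\epsilon}{100}$-close to $\ket{P}$, so $\mathcal{V}$ has the required accuracy.
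The last step makes $O(q(\epsilon)\log^2\gamma^{-1})$ queries, and each of the others makes $O(q(1)\log^2\gamma^{-1})$, for a total of $O(N_2)$.
All the steps share their ancillas, whose number is $O(n_{\rm anc})$ by Lemma \ref{lem:psi}.
\end{proof}

\subsection{Finding the credible interval}

Fix a coordinate $i\in\{1,\dots,d\}$.
Let $\Omega^{(i)}:=\{x^{(i)}\,|\,x\in\Omega\}$ and $\Phi(z):=P(\{x^{(i)}>z\})$.
The upper end of the equal-tailed credible interval with total tail probability $\alpha$ is a point where $\Phi$ is approximately $\alpha/2$.
The lower end is treated by reversing the sign of the coordinate.

\begin{theorem}\label{th:CI}
Let Assumptions \ref{ass:L} to \ref{ass:gap} hold, and let $\alpha,\epsilon,\delta\in(0,1)$.
Suppose that $|\Phi(z_*)-\frac\alpha2|\le\frac\epsilon3$ for some $z_*\in\Omega^{(i)}$.
Then, with probability at least $1-\delta$, we can find $z\in\Omega^{(i)}$ with $|\Phi(z)-\frac\alpha2|\le\epsilon$ using
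\begin{equation}
O\left(N_1+\frac{N_2}{\epsilon}\log|\Omega^{(i)}|\,\log\frac{\log|\Omega^{(i)}|}{\delta}\right) \label{eq:CI}
\end{equation}
queries.
\end{theorem}

\begin{proof}
Obtain $\mathcal{V}$ from Theorem \ref{th:main} with accuracy $\epsilon/12$ and failure probability $\delta/2$.
A measurement of $\mathcal{V}\ket{0}$ gives $x^{(i)}>z$ with a probability $\frac\epsilon6$-close to $\Phi(z)$.
Put $k:=\lfloor\log_2|\Omega^{(i)}|\rfloor+1$.
By Theorem \ref{th:AE}, $O(\epsilon^{-1}\log(k/\delta))$ uses of $\mathcal{V}$ give an estimate $\hat\Phi(z)$ that is $\frac\epsilon3$-close to $\Phi(z)$, except with probability $\delta/(2k)$.

Run a binary search over $\Omega^{(i)}$ for at most $k$ rounds.
At the median $z$ of the remaining points, output $z$ if $|\hat\Phi(z)-\frac\alpha2|\le\frac{2\epsilon}{3}$.
Otherwise, keep the points above $z$ if $\hat\Phi(z)>\frac\alpha2$, and those below $z$ if not.

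With probability at least $1-\delta$, the circuit $\mathcal{V}$ and all the estimates are accurate.
In that case, any output is correct.
If $\hat\Phi(z)>\frac\alpha2+\frac{2\epsilon}3$, then $\Phi(z)>\frac\alpha2+\frac\epsilon3\ge\Phi(z_*)$, so $z_*>z$.
The opposite case is symmetric, and so $z_*$ is never discarded.
Each round without output removes at least half of the points, so the search produces an output within $k$ rounds.
\end{proof}

\subsection{Comparison with the earlier bounds \label{sec:comp}}

We check that Theorems \ref{th:main} and \ref{th:CI} contain Theorems 14 and 15 of \cite{Miy}.
Those are stated in terms of $l_{\rm max}:=\sqrt{\Lb\log\Lb}$, $L_{\rm max}:=\max_xL(x)$, and a number
\begin{equation}
\epsilon''\le\frac{\Dm\epsilon}{8\left(1+\Dm\left\lceil\frac{\ln(2\sqrt{P_{\rm min}})}{\ln(1-\Dm)}\right\rceil\right)},
\end{equation}
where $P_{\rm min}:=\min_xP(x)\le1/2$.
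The ceiling is at least $-1/(2\Dm)$, so $\epsilon''\le\Dm\epsilon/4$.
Put $r'':=\sigma/\epsilon''$ and
\begin{equation}
G:=\frac{r''\log^{3/2}r''\,\log\log r''}{\sqrt{\Dm}}.
\end{equation}
The bounds of \cite{Miy} are defined only for $r''>1$ and $\mathbb{E}_{P_0}[L]>1$.
In this range, our convention $\Lb\ge2$ affects only constants.
The counterparts of $N_1$, $N_2$ and $n_{\rm anc}$ in \cite{Miy} are
\begin{align}
N_1'&=G\,l_{\rm max}\log\frac{1}{\sqrt{\Dm}}\nonumber\\
&\quad\times\left(\log l_{\rm max}+\log L_{\rm max}\log\frac{l_{\rm max}L_{\rm max}}{\delta}\right),\\
N_2'&=G\,l_{\rm max}\log\frac{l_{\rm max}}{\epsilon\sqrt{\Dm}}\log^2\frac{l_{\rm max}}{\epsilon},\\
n_{\rm anc}'&=\log\frac{1}{\Dm}\log\frac{l_{\rm max}}{\epsilon''}+(\log M+\log r'')\nonumber\\
&\quad\times\log r''\,\log\log r''\,\log\frac{l_{\rm max}}{\epsilon''\sqrt{\Dm}}.
\end{align}
For $\theta\in\{1,\epsilon\}$, we have $\theta\sqrt{\Dm}\ge\epsilon''$, and hence $q(\theta)\le G\log(1/(\theta\sqrt{\Dm}))$.
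Also, $\sqrt{\Lb}\le l_{\rm max}$ and $\Lb=O(L_{\rm max})$.
Therefore $N_1=O(N_1')$, $N_2=O(N_2')$ and $n_{\rm anc}=O(n_{\rm anc}')$.
The bound of \cite{Miy} for the credible interval is Eq.~(\ref{eq:CI}) with $N_1'$ and $N_2'$ in place of $N_1$ and $N_2$, and with a further factor $\log\delta^{-1}$ in the second term, so it follows as well.

Two requirements of Theorem 14 of \cite{Miy} remain.
First, the output must be $\epsilon$-close to $\ket{\tilde{P}}\ket{0}$ for some $\tilde{P}$ within total variation distance $\epsilon$ of $P$.
We have obtained this with $\tilde{P}=P$.
Second, $l$ must be at most $l_{\rm max}$.
This follows from $l\le1+4\sqrt{\Lb}$ once $\Lb$ exceeds an absolute constant.
Below that constant, we return the sequence $0<1$ and let $\mathcal{V}$ use the uniform grid with $\lceil\Lb\rceil=O(1)$ steps, on which $p\ge e^{-1/2}$ by Eq.~(\ref{eq:tent}).

\section{Application: gravitational wave parameter estimation \label{sec:GW}}

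In the example that motivates \cite{Miy}, the terms $\ell(i,x)$ are the contributions of the Fourier modes of a detector output.
Section IV of that paper argues that $\sigma=O(\rho M^{1/2})$, where $\rho$ is the signal-to-noise ratio, and implements $O_\ell$ with quantum random access memory.
Under the same premises, Theorem \ref{th:CI} finds a credible interval with
\begin{equation}
\tilde{O}\left(\frac{\rho M^{1/2}}{\Dm\epsilon}\left(\Lb^{1/2}+\frac1\epsilon\right)\right)
\end{equation}
queries.
This keeps the quadratic advantage in $M$ over exact QSA.
The dependence on $\Dm$ and $\epsilon$ is still worse than that of exact QSA, but by a smaller factor than in \cite{Miy}.

\section{Summary \label{sec:sum}}

We have reproved the bounds of \cite{Miy} for state generation and credible intervals, with a better dependence on the spectral gap and without the assumption on condition numbers.
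The main step is Eq.~(\ref{eq:mean}): once the move is conditioned on a clean workspace, a noisy estimate acts on the walk only through an expected amplitude.
The norm bound (\ref{eq:norm}) then replaces the rounding of the estimate and both perturbation theorems for Markov chains.
What remains is annealing along a fixed family of vectors, for which bisection gives a schedule of length $O(\sqrt{\Lb})$.

\begin{thebibliography}{99}

\bibitem{Miy} K. Miyamoto, Quantum Metropolis-Hastings algorithm with the target distribution calculated by quantum Monte Carlo integration, arXiv:2303.05640 (2023).

\bibitem{Met} N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller, J. Chem. Phys. \textbf{21}, 1087 (1953).

\bibitem{Has} W. K. Hastings, Biometrika \textbf{57}, 97 (1970).

\bibitem{SBBK} R. D. Somma, S. Boixo, H. Barnum, and E. Knill, Phys. Rev. Lett. \textbf{101}, 130504 (2008).

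\bibitem{WA} P. Wocjan and A. Abeyesinghe, Phys. Rev. A \textbf{78}, 042336 (2008).

\bibitem{HW} A. W. Harrow and A. Y. Wei, Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions, in \emph{Proc. SODA} (2020); arXiv:1907.09965.

\bibitem{Sze} M. Szegedy, Quantum speed-up of Markov chain based algorithms, in \emph{Proc. FOCS} (2004), p.~32.

\bibitem{Mon} A. Montanaro, Quantum speedup of Monte Carlo methods, Proc. R. Soc. A \textbf{471}, 20150301 (2015).

\bibitem{AFEB} P. Alquier, N. Friel, R. Everitt, and A. Boland, Stat. Comput. \textbf{26}, 29 (2016).

\bibitem{Ral} P. Rall, Quantum \textbf{5}, 566 (2021).

\bibitem{Lem} J. Lemieux, B. Heim, D. Poulin, K. Svore, and M. Troyer, Quantum \textbf{4}, 287 (2020).

\bibitem{SB} R. D. Somma and S. Boixo, Spectral gap amplification, SIAM J. Comput. \textbf{42}, 593 (2013).

\bibitem{LDCL} J. Leng, Z. Ding, Z. Chen, and L. Lin, Operator-level quantum acceleration of non-logconcave sampling, Proc. Natl. Acad. Sci. USA \textbf{123}, e2512789123 (2026).

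\bibitem{LJL} J. Leng, J. Jiang, and L. Lin, Accelerating quantum Gibbs sampling without quantum walks, arXiv:2604.22996 (2026).

\bibitem{Chi} C.-F. Chiang, Sensitivity of quantum walks with perturbation, arXiv:1007.1415 (2010).

\bibitem{OLMW} G. Ozgul, X. Li, M. Mahdavi, and C. Wang, Stochastic quantum sampling for non-logconcave distributions and estimating partition functions, arXiv:2310.11445 (2023).

\bibitem{CKBG} C.-F. Chen, M. J. Kastoryano, F. G. S. L. Brand\~ao, and A. Gily\'en, Quantum thermal state preparation, arXiv:2303.18224 (2023).

\bibitem{BKS} S. Boixo, E. Knill, and R. D. Somma, Fast quantum algorithms for traversing paths of eigenstates, arXiv:1005.3034 (2010).

\bibitem{SVV} D. \v{S}tefankovi\v{c}, S. Vempala, and E. Vigoda, J. ACM \textbf{56}, 18 (2009).

\bibitem{BS} M. Sh. Birman and M. Z. Solomyak, Math. USSR-Sb. \textbf{2}, 295 (1967).

\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. (AMS, 2017).

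\bibitem{MNRS} F. Magniez, A. Nayak, J. Roland, and M. Santha, Search via quantum walk, SIAM J. Comput. \textbf{40}, 142 (2011).

\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, in \emph{Proc. STOC} (2019), p.~193; numbering as in arXiv:1806.01838.

\bibitem{CH} A. Cornelissen and Y. Hamoudi, A sublinear-time quantum algorithm for approximating partition functions, in \emph{Proc. SODA} (2023); arXiv:2207.08643.

\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Contemp. Math. \textbf{305}, 53 (2002).

\bibitem{MMYKN} K. Miyamoto, G. Morr\'as, T. S. Yamamoto, S. Kuroyanagi, and S. Nesseris, Phys. Rev. Research \textbf{4}, 033150 (2022); arXiv:2205.05966.

\bibitem{Wed} P.-\AA. Wedin, BIT \textbf{12}, 99 (1972).

\end{thebibliography}

\end{document}
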